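# The Memory Cost of Missing Connections in Decoders for Random Regular LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A permanently missing wire removes a message path from an LDPC decoder, and it also removes part of the decoder's description of the code. We determine how much stored information is needed to make up for this. We consider the random $(d_v,d_c)$-regular ensemble of length $n$, with $3\le d_v<d_c$ and each wire missing independently with probability $\alpha$. The decoder has unlimited computing power. It knows the channel output, the surviving wires, and a stored program of $(b+o(1))\,n\log_2 n$ bits. On the erasure channel, programs with $b=0$ are useless: away from its jumps, the least asymptotic bit error probability is given by the Maxwell construction for the density evolution equation of Chang, Chatterjee, and Varshney. The fault-free MAP erasure threshold can be retained if and only if $b\ge d_v\alpha-(d_v/d_c)\alpha^{d_c}$. For every $b$, we find the exact asymptotic amount of the code that a program can restore, both when it is written before the faults occur and when it is written after they are located. This gives a converse for every binary memoryless symmetric channel, which becomes tight as the check degree grows.

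**Index Terms**—Decoding, converse bounds, side information, wiring, Maxwell construction

## I. Introduction

A fully parallel decoder for a low-density parity-check (LDPC) code stores its parity-check matrix in its wiring. A manufacturing defect that breaks a wire therefore does two kinds of damage. A message can no longer be sent, and the chip no longer records which symbol the affected check was meant to involve. The first loss might be overcome by a cleverer algorithm that routes around the break. This paper shows that the second cannot be overcome by any algorithm, unless the chip pays for it in memory.

Chang, Chatterjee, and Varshney [1] introduced the model of missing connections, following work on decoders with noisy computation [2]. They derived density evolution equations for the peeling, Gallager A, and Gallager B decoders, and found reduced thresholds and a positive error floor. Mori and Wadayama [3] studied transient message erasures and improved the thresholds by encoding the messages. These analyses fix the decoding rule. They leave open what a substantially different decoder could do, a possibility raised in [1] along with the addition of horizontal connections.

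We answer this question for the random regular ensemble under permanent faults. Our decoder may compute any function of the channel output, the surviving wiring, and a stored *program* of about $bn\log n$ bits. The program represents everything else on the chip that depends on the code, such as lookup tables, spare wires, and repair data. We prove three results.

1. A program can restore the equivalent of an explicit fraction $\sigma(b)$ of the checks, and no more. On a symmetric channel of capacity $C$, reliable decoding requires design rate at most $1-(1-C)/\sigma(b)$. This bound is tight in the limit of large check degree (Theorem 2).
2. On the erasure channel with $b=0$, the only possible improvement on the peeling decoder of [1] is to reach a different fixed point of the same density evolution equation. We identify that fixed point, except at the jumps of the resulting curve (Theorem 3).
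3. At all degrees $3\le d_v<d_c$, the least $b$ that retains the fault-free maximum a posteriori (MAP) erasure threshold is exactly $d_v\alpha-(d_v/d_c)\alpha^{d_c}$ (Theorem 4).

The lower bounds do not follow from the cost of describing the graph, because a decoder needs only the codeword, and a program can help without naming any check. For example, suppose two checks each miss one wire, and both wires lead to the same symbol. A program that records only this coincidence makes the sum of the two checks usable. We show that no indirect description improves on the tradeoff obtained by storing whole checks.

Decoders with incomplete knowledge have been studied in other settings. Merhav asked how many bits a decoder needs about the channel [4], and analyzed decoding from a noisy copy of an unstructured codebook [5]. Cluzeau and Tillich [6] showed that logarithmically many noisy codewords are needed to reverse engineer an LDPC code. Hachem, Wang, Fragouli, and Diggavi [7] considered erased edges in the encoder. We know of no earlier converse for arbitrary decoders in the model of [1].

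Our proofs borrow random binning from Slepian and Wolf [8] and the chain-rule converse from Wyner and Ziv [9]. The idea of revealing random symbols to control short linear relations appears in [10].

Sec. II gives the model and the known results that we use. Sec. III proves the main inequality. Secs. IV and V apply it to general symmetric channels and to the erasure channel. Sec. VI discusses hardware, and Sec. VII concludes. Two lemmas are proved in the appendices.

## II. Background

Logarithms are to base 2, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. Asymptotic notation refers to $n\to\infty$ with all other parameters fixed.

### A. Code Ensemble and Channel

Fix $3\le d_v<d_c$, and write $d=d_c$, $r=d_v/d$, and $m=rn$. Check $c\in[m]$ has an ordered list of *addresses* $U_c=(U_{c,1},\dots,U_{c,d})\in[n]^d$. The array $U$ is uniform among arrays in which every symbol of $[n]$ occurs $d_v$ times. This is the standard regular ensemble, and

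$$H(U)=\log\frac{(md)!}{(d_v!)^n}=md\log n-O(n). \tag{1}$$

For $Q\subseteq[m]$, let $\mathcal C_Q$ be the set of $x\in\mathbb F_2^n$ with $\sum_e x_{U_{c,e}}=0$ for all $c\in Q$. The code is $\mathcal C=\mathcal C_{[m]}$. A uniform codeword $X$ is sent over a binary memoryless symmetric (BMS) channel with output $Y$.

For the binary erasure channel BEC($\varepsilon$), let $\mathcal E$ be the set of erased positions. Call $Z\subseteq[n]$ *determined* if $\sum_{v\in Z}x_v=0$ for every codeword $x$ supported in $\mathcal E$. Given $(U,Y)$, the parity of $X$ on $Z$ is known if $Z$ is determined, and is uniform otherwise. A determined set stays determined when erasures are removed.

### B. Missing Connections and Stored Programs

As in [1], each wire is permanently missing with probability $\alpha\in(0,1)$, independently of $U$ and of the other wires. Let $T_c\subseteq[d]$ be the missing positions of check $c$, and put $T=(T_c)_c$. Let $D_c$ consist of $T_c$ and the addresses $U_{c,e}$ with $e\notin T_c$. The *surviving wiring* is $D=(D_c)_c$. A check is *intact* if $T_c=\emptyset$, which has probability

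$$s=(1-\alpha)^d.$$

**Definition 1.** A *program of size $b\ge0$* is a random variable $A$ taking at most $2^{(b+o(1))n\log n}$ values. It may depend arbitrarily on $(U,T)$. Given $(U,T,A)$, the word $X$ is uniform on $\mathcal C$, and the channel noise is independent of all these variables. The program is *blind* if $T$ is independent of $(U,A)$. Unrestricted programs are called *informed*.

A blind program is written at design time, and an informed one may be written after testing. Size $0$ allows any length $o(n\log n)$.

A *decoder* is a possibly randomized function of $(Y,D,A)$. The function is chosen for the ensemble, so any other dependence on the particular graph must pass through $A$. Its bit error probability $P_e$ is averaged over positions and over all randomness.

This includes every message-passing decoder on the surviving wires whose code-specific settings fit in $A$, with arbitrary messages, node memory, and number of iterations. Fano's inequality gives

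$$h(P_e)\ge H(X\mid Y,D,A)/n. \tag{2}$$

### C. Known Results

Let $z(\varepsilon)$ be the largest solution in $[0,1]$ of $z=\varepsilon(1-(1-z)^{d-1})^{d_v-1}$. It is the decreasing limit of the message erasure probabilities of fault-free peeling. It is nondecreasing in $\varepsilon$ and tends to $1$ as $\varepsilon\to1$.

**Fact 1** (fault-free ensemble [11], [12, Ch. 3]). We have $\mathbb E\dim\mathcal C=n-m+o(n)$. There is a threshold $\varepsilon_{\rm MAP}\in(0,1)$, with $z(\varepsilon_{\rm MAP})>0$, below which the MAP bit error probability on the BEC tends to zero. For $\varepsilon>\varepsilon_{\rm MAP}$, consider the expected fraction of symbols that are determined but are unresolved after $\ell$ peeling iterations. This fraction tends to zero as $n\to\infty$ and then $\ell\to\infty$.

By the first statement, the checks have $o(n)$ independent linear dependencies on average. Hence, for any random set $Q$ of checks,

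$$\mathbb E\dim\mathcal C_Q=n-\mathbb E|Q|+o(n). \tag{3}$$

**Fact 2** (rank formula [10, Thm. 1.1]). Consider a random binary matrix with prescribed bounded column and row degrees. Suppose their distributions have generating functions $f,g$ and positive means $\bar f,\bar g$. The nullity per column converges in probability to

$$\max_{t\in[0,1]}\Big\{f\big(1-g'(t)/\bar g\big)-(\bar f/\bar g)\big(1-g(t)-(1-t)g'(t)\big)\Big\}.$$

In [10] the degrees are sampled independently and the graph is simple. Changing one entry changes the rank by at most one, so the rank is concentrated. The formula therefore also holds for configuration models with the same limiting degree distributions.

A *$k$-sunflower* is a family of $k\ge2$ distinct sets whose pairwise intersections all equal one set, the *kernel*. The parts outside the kernel are the *petals*.

**Fact 3** (Erdős and Rado [13]). Any family of more than $d!(k-1)^d$ sets of size $d$ contains a $k$-sunflower.

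## III. Tools for the Converse

### A. Restoring Checks Directly

Let $J\sim\mathrm{Binomial}(d,\alpha)$ and $p_j=\Pr[J=j]$. Restoring a check with $j$ missing wires will cost $\kappa(j)\log n$ bits, where

$$\kappa(j)=\min(j,d-1).$$

A completely disconnected check costs one address less because its index is irrelevant. Put

$$\bar\kappa=\mathbb E\,\kappa(J)=\alpha d-\alpha^d,\qquad b^*=r\bar\kappa=d_v\alpha-r\alpha^d,$$

and define

$$\sigma_{\rm blind}(b)=s+(1-s)\min(1,b/b^*),$$

$$\sigma_{\rm inf}(b)=\max\Big\{\sum_{j=0}^d q_j:\ 0\le q_j\le p_j,\ \ r\sum_{j=0}^d\kappa(j)q_j\le b\Big\}.$$

We write $\sigma(b)$ for whichever function matches the class of programs under discussion. Both are continuous, both equal $s$ at $b=0$, and both equal $1$ exactly when $b\ge b^*$.

**Lemma 1.** In each class there is a program of size $b$ with the following property. For a set $Q$ depending only on $T$, with $|Q|/m\to\sigma(b)$ in probability, the decoder recovers $\mathcal C_Q$ from $(D,A)$ with probability $1-o(1)$. If $b\ge b^*$, we may take $Q=[m]$.

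*Proof:* Choose a set $P$ of protected checks. In the blind case, take the first $\lfloor m\min(1,b/b^*)\rfloor$ checks. In the informed case with $b<b^*$, take an optimal $(q_j)$ and protect the first $\lfloor q_jm\rfloor$ checks with $j$ missing wires, or all of them if there are fewer. For $b\ge b^*$ use the blind choice.

Let $Q$ consist of $P$ and the intact checks. Then $|Q|/m\to\sigma(b)$. With probability $1-o(1)$, we also have $\sum_{c\in P}\kappa(|T_c|)\le bn+n^{2/3}$.

Suppose $F$ protected checks are completely disconnected. Their address lists form one of at most $\binom{n^d+F-1}{F}\le n^{(d-1)F}2^{O(n)}$ multisets. Given $D$, the multiset $\{U_c:c\in P\}$ therefore has at most

$$n^{\sum_{c\in P}\kappa(|T_c|)}\,2^{O(n)}$$

possible values. Let $A$ be a hash of this multiset with $\lceil(bn+2n^{2/3})\log n\rceil$ bits. For a uniformly random hash function, a second candidate has the same hash with probability $o(1)$. Some fixed hash function does at least as well. ∎

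### B. Guessable Checks

Now fix an arbitrary program. Expose the checks in order, and put

$$W_c=\big(A,\ U_1,\dots,U_{c-1},\ (D_{c'})_{c'\ne c}\big).$$

Let $\mu_c$ be the conditional law of $U_c$ given $(W_c,D_c)$. With $L=\log n$, call $c$ *guessable* if $\mu_c(U_c)\ge\theta_c$, where

$$\theta_c=\begin{cases}1/L,&T_c\ne[d],\\ 1/(nL),&T_c=[d].\end{cases}$$

**Lemma 2.** For a program of size $b$, the expected number of guessable checks is at most $m\sigma(b)+o(n)$.

*Proof:* See Appendix A. ∎

### C. Robust Checks

A check that cannot be guessed should leave a parity of the codeword unknown. This could fail if many candidates for the check were themselves determined sets. The next definition excludes that possibility.

Let $k=\lceil L^{1/(4d)}\rceil$, and let $V_c$ be the set of addresses of $c$. Call $c$ *robust* if $|V_c|=d$ and there is no $k$-sunflower of determined $d$-element sets whose kernel is a nonempty proper subset of $V_c$. The set $\mathcal R$ of robust checks is a function of $(U,\mathcal E)$.

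**Lemma 3.** If $\varepsilon_{\rm MAP}<\varepsilon'<\varepsilon\le1$, then on BEC($\varepsilon$),

$$\sum_c\mathbb E\Big(z(\varepsilon')^d-\Pr[c\in\mathcal R\mid U]\Big)_+=o(n).$$

*Proof:* See Appendix B. ∎

### D. The Main Inequality

**Theorem 1.** Let $\varepsilon_{\rm MAP}<\varepsilon'<\varepsilon\le1$. On BEC($\varepsilon$), every program of size $b$ satisfies

$$H(X\mid Y,D,A)\ \ge\ H(X\mid Y,U)+m\,z(\varepsilon')^d\,(1-\sigma(b))-o(n).$$

*Proof:* Put $\widetilde W_c=(W_c,D_c,Y,\mathcal R)$. Given $(U,Y)$, the variables $D,A,\mathcal R$ carry no information about $X$. Conditioning on $\mathcal R$ and applying the chain rule gives

$$H(X\mid Y,D,A)\ge H(X\mid Y,U)+\sum_c I(X;U_c\mid\widetilde W_c). \tag{4}$$

We show that enough of the terms are close to one.

*Step 1: Many checks are robust and not guessable.* Guessability depends only on $(U,T,A)$, which is independent of $\mathcal E$. Hence

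$$\Pr[c\in\mathcal R,\ c\text{ not guessable}]=\mathbb E\big[\mathbf 1\{c\text{ not guessable}\}\Pr[c\in\mathcal R\mid U]\big].$$

By Lemmas 2 and 3, the sum over $c$ is at least $m\,z(\varepsilon')^d(1-\sigma(b))-o(n)$.

*Step 2: Revealing $(Y,\mathcal R)$ changes little.* Let $\widetilde\mu_c$ be the law of $U_c$ given $\widetilde W_c$, and put $i_c=\log(\widetilde\mu_c(U_c)/\mu_c(U_c))$. Then

$$\sum_c\mathbb E\,i_c=I(U;Y,\mathcal R\mid A,D)\le n\log3+m.$$

Also $\mathbb E(-i_c)_+\le\mathbb E\,2^{-i_c}\le1$, so $\sum_c\mathbb E(i_c)_+=O(n)$. By Markov's inequality, the expected number of checks with $i_c>\frac14\log L$ is $o(n)$.

Call a list $u$ *light* if $0<\widetilde\mu_c(u)\le\theta'_c$, where $\theta_c'=L^{1/4}\theta_c$. The bound of Step 1 thus also holds for the number of robust checks whose true list is light.

*Step 3: Group the light lists into sunflowers.* Fix a value of $\widetilde W_c$ with $c\in\mathcal R$. Every list in the support of $\widetilde\mu_c$ has distinct entries.

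Divide the light lists into classes according to the integer $i\ge0$ for which $2^{-i-1}\theta'_c<\widetilde\mu_c(u)\le2^{-i}\theta'_c$. If $T_c=[d]$, divide each class further according to the first address. All lists in a class share an address: a surviving one if $T_c\ne[d]$, and the first one otherwise.

Let $K=k^2$. From each class, repeatedly remove a *group* of $K$ lists whose underlying sets form a $K$-sunflower, using a fixed rule. By Fact 3, at most $(d!)^2K^d$ lists remain in each class. Summing over classes, the light lists left ungrouped have total probability at most

$$2(d!)^2K^dL^{-3/4}=O(L^{-1/4}).$$

Let $\Gamma_c$ be the group containing $U_c$. Set $\Gamma_c=\perp$ if there is none or if $c\notin\mathcal R$. We have shown that

$$\sum_c\Pr[\Gamma_c\ne\perp]\ge m\,z(\varepsilon')^d(1-\sigma(b))-o(n). \tag{5}$$

*Step 4: Each group contributes one bit.* Since $\Gamma_c$ is a function of $(U_c,\widetilde W_c)$,

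$$I(X;U_c\mid\widetilde W_c)\ge I(X;U_c\mid\widetilde W_c,\Gamma_c).$$

Condition on a value of $(\widetilde W_c,\Gamma_c)$ with $\Gamma_c\ne\perp$. Draw $U'$ from the conditional law of $U_c$, independently of everything else. Each member of the group has conditional probability at most $2/K$.

The kernel of the group is a nonempty proper subset of $V_c$, and $c$ is robust. So, whatever the values of $U$ and $\mathcal E$, fewer than $k$ members of the group are determined. The set underlying $U'$ is therefore determined with probability at most $2/k$.

All the conditioning variables are functions of $(U,T,A,Y)$. Given $(U,T,A,Y,U')$, the word $X$ is thus uniform on the codewords consistent with $Y$. It follows that $X$ has even parity on $U'$ with probability at most $\frac12+\frac1k$. It has even parity on $U_c$ with probability one.

The pair $(X,U')$ has the product of the marginal laws of $(X,U_c)$. By data processing for relative entropy, the conditional mutual information is at least $-\log(\frac12+\frac1k)=1-o(1)$. Combining this with (4) and (5) proves the theorem. ∎

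## IV. General Symmetric Channels

The entropy $H(X\mid D,A)$ is the uncertainty about the codeword before the channel output is read. It measures the size of the code as the chip knows it.

**Theorem 2.** For either class of programs and every $b\ge0$, the following hold.

(a) Every program of size $b$ has $H(X\mid D,A)\ge n(1-r\sigma(b))-o(n)$, and some program attains equality.

(b) On a BMS channel of capacity $C$, every decoder with a program of size $b$ has

$$\liminf_{n\to\infty}h(P_e)\ge1-C-r\sigma(b).$$

(c) For every BMS channel with $0<C<1$ and every $\eta>0$, there is a $d_0$ depending only on the channel and $\eta$ with the following property. If $d\ge d_0$ and $r\sigma(b)\ge1-C+\eta$, then some decoder with a program of size $b$ has $\limsup P_e\le\eta$.

*Proof:* (a) Apply Theorem 1 with $\varepsilon=1$, use $H(X\mid U)\ge n-m$, and let $\varepsilon'\to1$. The program of Lemma 1 attains equality by (3).

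(b) Use (a), (2), and $I(X;Y\mid D,A)\le nC$.

(c) We use a standard comparison with random codes, as in [14]. Take the program of Lemma 1 and decode $\mathcal C_Q$ by maximum likelihood, breaking ties uniformly. By symmetry, assume that zero was sent.

Let $\beta<1$ be the Bhattacharyya parameter of the channel. Choose $0<\delta<\min(\eta,\frac12)$ with $h(\delta)+(1-\delta)\log\beta<0$. By the union bound, with probability $1-o(1)$ no word of weight above $(1-\delta)n$ is as likely as zero.

Let $\imath(x;Y)$ be the information density under uniform inputs. Since $\sum_x2^{\imath(x;Y)}=2^n$, the list

$$\{x:\ \imath(x;Y)\ge n(C-\eta/2)\}$$

has at most $2^{n(1-C+\eta/2)}$ members. It is independent of $(U,Q)$. With probability $1-o(1)$ it contains zero, and hence contains the decoder's output.

Fix a word of weight $pn$ with $\delta\le p\le1-\delta$. Its ones occupy a uniformly random set of $pmd$ of the $md$ check positions. Independent Bernoulli($p$) bits have exactly this weight with probability at least $1/(md+1)$. Given $Q$, the word therefore lies in $\mathcal C_Q$ with probability at most

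$$(md+1)\Big(\frac{1+(1-2\delta)^d}{2}\Big)^{|Q|}.$$

Choose $d_0$ so that $\log(1+(1-2\delta)^{d_0})\le\eta/4$. When $|Q|=m\sigma(b)+o(n)$, this bound is at most $2^{-n(1-C+3\eta/4)+o(n)}$. A union bound over the list shows that the output has weight below $\delta n$ with probability $1-o(1)$. ∎

For $0<b<b^*$ we have $\sigma_{\rm inf}(b)>\sigma_{\rm blind}(b)$, since an informed program can restore the least damaged checks first. Locating the faults thus has a strictly positive value for partial repair. It has none for complete repair.

## V. Erasure Channel

### A. Short Programs

For regular codes, the density evolution equation of the peeling decoder in [1] is

$$z_{\ell+1}=\varepsilon\,y(z_\ell)^{d_v-1},\qquad y(z)=1-s(1-z)^{d-1}. \tag{6}$$

Peeling converges to the largest fixed point $z$ and leaves a fraction $\varepsilon y(z)^{d_v}$ of the symbols erased. Define

$$\Phi(\varepsilon,z)=\varepsilon\,y(z)^{d_v}-rs\big[1-(1-z)^d-dz(1-z)^{d-1}\big],\qquad \Phi^*(\varepsilon)=\max_{z\in[0,1]}\Phi(\varepsilon,z).$$

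Differentiation gives

$$\partial_z\Phi=d_vs(d-1)(1-z)^{d-2}\big(\varepsilon y(z)^{d_v-1}-z\big).$$

So for $0<\varepsilon<1$, every maximizer is a fixed point of (6) and lies in $(0,\varepsilon)$. Selecting the maximizer is the Maxwell construction [11].

The function $\Phi^*$ is convex. It is differentiable exactly when the maximizer $z_*$ is unique, and its derivative is then $y(z_*)^{d_v}$. Uniqueness thus fails for at most countably many $\varepsilon$, the jumps of the derivative.

**Theorem 3.** Let $0<\varepsilon<1$, and suppose $\Phi(\varepsilon,\cdot)$ has a unique maximizer $z_*$. On BEC($\varepsilon$), every decoder with a program of $o(n\log n)$ bits, blind or informed, has

$$\liminf_{n\to\infty}P_e\ge\frac\varepsilon2\,y(z_*)^{d_v}.$$

Equality is attained with no program, by solving the intact checks and guessing the remaining symbols.

*Proof:* Let $\mathcal C_0$ be the code defined by the intact checks, and let $\mathcal C_0(\mathcal E)$ be its subcode supported in $\mathcal E$. Hold the program fixed and vary the erasure probability. Put

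$$F(\varepsilon)=H(X\mid Y,D,A),\qquad F_0(\varepsilon)=\mathbb E\dim\mathcal C_0(\mathcal E).$$

Given their degrees, the intact checks and the erased symbols form a configuration model. The limiting column and row degree distributions are Binomial$(d_v,s)$ and Binomial$(d,\varepsilon)$. Fact 2, with $z=\varepsilon(1-t)$, gives $F_0(\varepsilon)/n\to\Phi^*(\varepsilon)$.

Clearly $F\le F_0$. Given $(D,\mathcal E)$, the unerased part of $X$ takes at most $|\mathcal C_0|/|\mathcal C_0(\mathcal E)|$ values. Hence

$$F(\varepsilon)\ge H(X\mid D,A)-\mathbb E\dim\mathcal C_0+F_0(\varepsilon)\ge F_0(\varepsilon)-o(n),$$

where the last step uses Theorem 2(a) with $b=0$, and (3). So $F/n$ also converges to $\Phi^*$ on $(0,1)$.

Let $Y_{\sim i}$ be the output without position $i$. The area theorem [11] gives $F'(\varepsilon)=\sum_iH(X_i\mid Y_{\sim i},D,A)$, which is nondecreasing in $\varepsilon$. Thus $F$ is convex, and

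$$\varepsilon F'(\varepsilon)=\sum_iH(X_i\mid Y,D,A).$$

The same identities apply to a uniform word of $\mathcal C_0$. They show that $F_0$ is convex, and that $\varepsilon F_0'$ is the expected number of symbols that the intact checks leave undetermined. Derivatives of convex functions converge wherever the limit is differentiable. Therefore $F'/n$ and $F_0'/n$ both tend to $y(z_*)^{d_v}$.

Symbols determined by the intact checks have zero posterior entropy given $(Y,D,A)$. The posterior entropies of the other symbols therefore fall short of one by an expected total of $o(n)$. A bit with posterior error probability $p\le\frac12$ satisfies $(\frac12-p)^2\le1-h(p)$. By Cauchy–Schwarz, any decoder makes at least $\frac12\varepsilon F_0'(\varepsilon)-o(n)$ errors on average. The decoder in the statement makes exactly $\frac12\varepsilon F_0'(\varepsilon)$. ∎

In particular, whenever (6) has only one fixed point, peeling followed by guessing is asymptotically optimal among all decoders with short programs.

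### B. The Cost of Full Repair

**Theorem 4.** (a) With a blind program of size $b^*=d_v\alpha-(d_v/d_c)\alpha^{d_c}$, a decoder attains the fault-free MAP bit error probability, up to $o(1)$, on every BMS channel.

(b) If $b<b^*$ and $\varepsilon\le\varepsilon_{\rm MAP}$, then on BEC($\varepsilon$) every decoder with a program of size $b$, blind or informed, has

$$\liminf_{n\to\infty}h(P_e)\ge r\,z(\varepsilon_{\rm MAP})^d\,(1-\sigma(b))-(\varepsilon_{\rm MAP}-\varepsilon).$$

Consequently, $P_e\to0$ is achievable for every $\varepsilon<\varepsilon_{\rm MAP}$ if and only if $b\ge b^*$.

*Proof:* Part (a) is Lemma 1 with $Q=[m]$.

For (b), define $F$ as in the preceding proof and take any $\varepsilon''\in(\varepsilon_{\rm MAP},1)$. Theorem 1 and the monotonicity of $z$ give

$$F(\varepsilon'')\ge m\,z(\varepsilon_{\rm MAP})^d(1-\sigma(b))-o(n).$$

Since $F'\le n$, we have $F(\varepsilon)\ge F(\varepsilon'')-n(\varepsilon''-\varepsilon)$. Apply (2) and let $\varepsilon''\downarrow\varepsilon_{\rm MAP}$.

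The first term of the bound is positive when $b<b^*$. So $P_e$ stays away from zero on an interval of erasure probabilities below $\varepsilon_{\rm MAP}$. ∎

## VI. Consequences for Hardware

### A. A Numerical Example

Take the $(3,6)$ ensemble with $\alpha=0.02$, the fault rate simulated in [1]. The table gives the erasure probability at which the error curve jumps. The entries with missing wires are numerical evaluations of (6) and $\Phi$.

| Decoder | Jump |
|---|---|
| Peeling, missing wires | 0.397 |
| Best decoder with $o(n\log n)$ stored bits, missing wires | 0.418 |
| Peeling, fault-free | 0.429 |
| Best decoder, fault-free | 0.488 |

With a short program, unlimited computation on the damaged chip does not reach the threshold of plain peeling on a perfect chip. Retaining the last entry takes about $0.06\,n\log n$ stored bits.

### B. Horizontal Connections

Suppose a design adds $wn$ perfectly reliable wires among $O(n)$ nodes of bounded degree, and stores $o(n\log n)$ other code-specific bits. The added wires can be listed in $\log\binom{O(n^2)}{wn}+O(n)\le(w+o(1))n\log n$ bits. The design therefore has a program of size $w$.

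By Theorem 4, it needs $w\ge b^*$ to retain the fault-free MAP erasure threshold. By Theorem 3, adding $o(n)$ wires does not improve the optimal error curve.

### C. Transient Faults

For the memoryless rules of [1], transient and permanent faults have the same density evolution. For general decoders they differ. Under transient faults, with probability $1-o(1)$ every wire is present at least once in $O(\log n)$ iterations. The observed wiring is then all of $U$, and no program is needed. Under permanent faults, the same performance requires $(b^*-o(1))\,n\log n$ bits stored in advance.

## VII. Conclusion

For random regular LDPC codes, we found how much of the loss caused by permanently missing connections can be recovered by changing the decoder. On the erasure channel, computation with a short program reaches the Maxwell curve of the equation in [1] and goes no further. Improving on that curve requires order $n\log n$ stored bits, and retaining the fault-free MAP threshold requires $(b^*+o(1))\,n\log n$.

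The lower bounds rely on the entropy (1) of the ensemble, so they do not apply to codes with short descriptions, such as quasi-cyclic codes. The constructions for $b>0$ assume a central decoder that reads all channel outputs and has unlimited computing power. For $0<b<b^*$ at fixed degrees, we determine $H(X\mid D,A)$ exactly but only bound the error probability. Finding the exact error probability in that range remains open.

## Appendix A: Proof of Lemma 2

Put $\psi_c=-\log\mu_c(U_c)/L\ge0$ and $\zeta=(\log L)/L$. Check $c$ is guessable exactly when

$$|T_c|-\psi_c\ge\kappa(|T_c|)-\zeta.$$

The surviving addresses have entropy at most $(1-\alpha)mdL$ given $T$. By (1), $H(U\mid D)\ge\alpha mdL-O(n)$. The chain rule gives

$$L\sum_c\mathbb E\psi_c=H(U\mid A,D)\ge H(U\mid D)-H(A).$$

Therefore

$$\sum_c\mathbb E\big[|T_c|-\psi_c\big]\le(b+o(1))n. \tag{7}$$

We use one elementary estimate. If $V$ takes at most $M$ values given $W$, then

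$$\mathbb E\big(-\log\Pr[V\mid W]-\log M\big)_+\le\mathbb E\frac1{M\Pr[V\mid W]}\le1. \tag{8}$$

*Informed programs.* By (8), $\mathbb E(\psi_c-|T_c|)_+\le1/L$. Let

$$q_j=\frac1m\sum_c\Pr[c\text{ guessable},\ |T_c|=j].$$

Then $q_j\le p_j$, and (7) gives $r\sum_j\kappa(j)q_j\le b+o(1)$. Continuity of $\sigma_{\rm inf}$ gives $\sum_jq_j\le\sigma_{\rm inf}(b)+o(1)$.

*Blind programs.* Now $T_c$ is independent of $(U_c,W_c)$. Fix $c$. For $S\subseteq[d]$, write $U_{c,S}$ for the addresses in positions $S$, and define

$$\psi(S)=-\frac1L\log\Pr\big[U_{c,S}\mid W_c,\ U_{c,[d]\setminus S}\big].$$

This is a function of $(U_c,W_c)$, and $\psi_c=\psi(T_c)$ by independence. For $e\notin S$,

$$\psi(S\cup\{e\})-\psi(S)=-\frac1L\log\Pr\big[U_{c,e}\mid W_c,\ U_{c,[d]\setminus(S\cup\{e\})}\big]\ge0.$$

Let

$$\xi=\zeta+\sum_{S}\sum_{e\notin S}\big(\psi(S\cup\{e\})-\psi(S)-1\big)_+.$$

By (8), $\mathbb E\xi=o(1)$ uniformly in $c$. For $S\subseteq S'$,

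$$\psi(S)\le\psi(S')\le\psi(S)+|S'\setminus S|+\xi-\zeta. \tag{9}$$

Condition on $(U_c,W_c)$, so that only $T_c$ is random, and write $J=|T_c|$. Let $\gamma$ be the conditional probability that $c$ is guessable and not intact. We claim that

$$\mathbb E\big[J-\psi(T_c)\mid U_c,W_c\big]\ge\frac{\bar\kappa}{1-s}\,\gamma-\xi. \tag{10}$$

*Case 1: $\psi([d])\le1+\zeta$.* By monotonicity, $\psi(S)\le1+\zeta$ for all $S$. Hence

$$J-\psi(T_c)\ge\kappa(J)-\zeta-\mathbf 1\{c\text{ not guessable}\}.$$

Intact checks are guessable, so the expectation of the right side is $\bar\kappa-\zeta-(1-s-\gamma)$. Since $\bar\kappa\ge1-s$, this is at least $\bar\kappa\gamma/(1-s)-\zeta$.

*Case 2: $\psi([d])>1+\zeta$.* Now $c$ is guessable exactly when $\psi(T_c)\le\zeta$. Generate $T_c$ as the first $J$ elements of an independent, uniformly random ordering of $[d]$. Let $\Lambda$ be the length of the longest initial segment $S$ with $\psi(S)\le\zeta$.

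Then $\Lambda\le d-1$, and $\Lambda$ is independent of $J$. The check is guessable exactly when $J\le\Lambda$. By (9),

$$J-\psi(T_c)\ge\min(J,\Lambda)-\xi.$$

It therefore suffices to prove, for $1\le l\le d-1$, that

$$\frac{\mathbb E\min(J,l)}{\Pr[1\le J\le l]}\ge\frac{\bar\kappa}{1-s}. \tag{11}$$

The left side is the average of $t_j=\Pr[J\ge j]/p_j$ over $1\le j\le l$, with weights $p_j$. The binomial ratios $p_{j+1}/p_j$ decrease with $j$, so $t_j$ is nonincreasing. The average is thus smallest at $l=d-1$, where it equals $\bar\kappa/\Pr[1\le J\le d-1]$. This proves (11), and hence (10).

Average (10), sum over $c$, and use (7). The expected number of guessable checks that are not intact is at most

$$\frac{(1-s)bn}{\bar\kappa}+o(n)=m(1-s)\frac b{b^*}+o(n).$$

It is also at most $m(1-s)$. Adding the $ms$ intact checks completes the proof. ∎

## Appendix B: Proof of Lemma 3

Obtain $\mathcal E'$ from $\mathcal E$ by removing each erasure independently with probability $\delta=1-\varepsilon'/\varepsilon$. Then $\mathcal E'$ is the erasure pattern of BEC($\varepsilon'$). Call $c$ *generic* if $|V_c|=d$ and no nonempty proper subset of $V_c$ is determined for $\mathcal E'$.

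*Generic checks are almost always robust.* Suppose $|V_c|=d$ and $c$ is not robust for $\mathcal E$. Fix a sunflower that witnesses this. Its $k$ petals are disjoint and have at most $d$ elements each. With probability at least $1-(1-\delta^d)^k$, some petal is disjoint from $\mathcal E'$.

That petal is then determined for $\mathcal E'$, and so is its union with the kernel. The kernel is therefore determined, and $c$ is not generic. Since $k\to\infty$, we have, uniformly in $U$ and $c$,

$$\Pr[c\in\mathcal R\mid U]\ge\Pr[c\text{ generic}\mid U]-o(1). \tag{12}$$

*Checks are often generic.* Fix $\ell\ge1$. On average, all but $o(n)$ checks have a neighborhood of radius $2\ell+3$ that is a tree. Fix $U$ and such a check $c$.

Run fault-free peeling on $\mathcal E'$, in its message-passing form. Let $O_c$ be the event that all $d$ messages entering $c$ at iteration $\ell$ are erasures. These messages depend on disjoint subtrees, so

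$$\Pr[O_c\mid U]\ge z(\varepsilon')^d.$$

On $O_c$ we have $V_c\subseteq\mathcal E'$. Suppose also that a nonempty proper subset $Z$ of $V_c$ is determined. Choose $v\in Z$ and $w\in V_c\setminus Z$, and remove the erasures from the other $d-2$ symbols of $V_c$.

In the new pattern, $v$ is determined, because it is the only erased member of $Z$. The messages from $v$ and $w$ to $c$ through iteration $\ell$ depend only on their own subtrees, so they are still erasures. In particular, $c$ sends only erasures to $v$. Thus $v$ is determined but unresolved after $\ell$ iterations. Call this event $B_v$.

For fixed $(v,w)$, the change of pattern is injective and multiplies its probability by $((1-\varepsilon')/\varepsilon')^{d-2}$. Summing over the choices of $(v,w)$ gives

$$z(\varepsilon')^d-\Pr[c\text{ generic}\mid U]\le d\Big(\frac{\varepsilon'}{1-\varepsilon'}\Big)^{d-2}\sum_{v\in V_c}\Pr[B_v\mid U].$$

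Each symbol belongs to at most $d_v$ checks. With (12), we obtain

$$\frac1n\sum_c\mathbb E\Big(z(\varepsilon')^d-\Pr[c\in\mathcal R\mid U]\Big)_+\le d\,d_v\Big(\frac{\varepsilon'}{1-\varepsilon'}\Big)^{d-2}\frac1n\sum_v\Pr[B_v]+o(1).$$

Since $\varepsilon'>\varepsilon_{\rm MAP}$, Fact 1 shows that the right side tends to zero as $n\to\infty$ and then $\ell\to\infty$. The left side does not depend on $\ell$. ∎
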